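# Continuous monotone selections of the enlargements of a maximally monotone operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximally monotone operator whose domain has nonempty interior $U$. We prove that, in every separable Banach space, each maximally additive enlargement of $T$ has, at every level $\epsilon>0$, a selection on $U$ which is both monotone and norm-to-norm continuous. When the dual is separable, the same holds for every enlargement given by a norm $\times$ weak$^*$ lower semicontinuous representation. In finite dimensions the selection can be taken real-analytic. These results are sharp in Hilbert spaces. In infinite dimensions, there may be no monotone selection which is uniformly continuous on some ball. In the nonseparable case, there may be no continuous monotone selection at all.

## 1 Introduction

Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximally monotone, with $U:=\operatorname{int}\operatorname{dom}T\ne\emptyset$. A basic difficulty in the inclusion
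$$0\in T(x)\tag{1}$$
is that $T$ may be multivalued and discontinuous. Enlargements $E(\epsilon,x)\supset T(x)$ were designed to overcome it [6, 8, 20]. They are modelled on the $\epsilon$-subdifferential, and the biggest one is
$$T^{\rm BE}(\epsilon,x):=\{x^*:\langle y-x,y^*-x^*\rangle\ge-\epsilon\ \text{ for all }(y,y^*)\in\operatorname{gph}T\}.$$
Burachik, Martínez-Legaz, Rezaie and Théra [7] motivate enlargements as a way to replace (1) by a nearby, well-behaved problem. They single out the *maximally additive* (*max-add*) enlargements as the closest relatives of the $\epsilon$-subdifferential.

An enlargement gains continuity, but in general it loses monotonicity. Michael's theorem [16] provides a continuous selection of $E(\epsilon,\cdot)$ on $U$, but partitions of unity do not preserve monotonicity either. We ask whether both properties can be had at once:

*Is there a continuous monotone map $S:U\to X^*$ with $S(x)\in E(\epsilon,x)$ for every $x\in U$?*

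Such a map replaces (1) by a continuous monotone equation whose solutions satisfy $0\in E(\epsilon,x)$, and it does so for all right-hand sides simultaneously. The closest earlier results are the following.

- Let $T=\partial f$. If $g$ is convex and $C^1$, and $f-\epsilon\le g\le f$ on $U$, then $g'$ is a selection of $\partial_\epsilon f$. Azagra [2] found a real-analytic $g$ when $X=\mathbb R^n$. Azagra and Mudarra [3] found a $C^1$ one when $X^*$ has an equivalent locally uniformly rotund dual norm. For separable $X$, they showed that such approximation is always possible if and only if $X^*$ is separable. They glue local approximations by taking smooth maxima, an operation not available for operators.
- For general $T$, there are the Yosida approximations in reflexive spaces [4], the bounded approximants of Fitzpatrick and Phelps [12], and approximations in the sense of graph convergence [13]. Closeness of graphs does not imply membership in an enlargement. For the rotation of the plane by a right angle, $T^{\rm BE}(\epsilon,x)=\{Tx\}$ for all $\epsilon$ (see [5]), and no Yosida approximation is a selection.

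Our main result, Theorem 3.1, answers the question affirmatively for every max-add enlargement in every separable Banach space. It requires neither reflexivity nor smoothness of $X$, and $T$ need not have a single point of continuity. For an arbitrary enlargement in the sense of Section 2, Theorem 4.1 gives a monotone selection which is norm-to-weak$^*$ continuous when $X$ is separable, and norm continuous when $X^*$ is separable. Its proof applies the iteration $\mathcal A$ of [7] to functions which only approximately represent $T$.

In Hilbert spaces we obtain a complete picture. Continuous monotone selections always exist if and only if the space is separable. Locally Lipschitz ones always exist if and only if it is finite-dimensional. The nonseparable obstruction does not occur for the $\epsilon$-subdifferential, by [3].

Section 2 collects definitions. Section 3 treats max-add enlargements, Section 4 arbitrary enlargements, and Section 5 Hilbert spaces.

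## 2 Basic Definitions

Throughout, $X$ is a real Banach space, $T$ is maximally monotone, and $U:=\operatorname{int}\operatorname{dom}T\neq\emptyset$. We write $B(x,r)$ for open balls in $X$, and $B^*$ for the closed unit ball of $X^*$. Continuity refers to the norms unless otherwise stated.

### 2.1 Convex representations and enlargements

Give $Z:=X\times X^*$ the norm $\times$ weak$^*$ topology $\tau$. For $z=(x,x^*)$ and $w=(y,y^*)$, put
$$\pi(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
For a proper function $g:Z\to\mathbb R\cup\{+\infty\}$, define
$$\mathcal Jg(z):=\sup_{w\in Z}\{[z,w]-g(w)\},\qquad \mathcal Ag:=\tfrac12(g+\mathcal Jg).$$
The Fenchel–Young inequality gives $\mathcal Ag\ge\pi$. If $g$ is convex and $\tau$-lower semicontinuous ($\tau$-lsc), then $\mathcal J^2g=g$.

**Definition 2.1.** Let $\mathcal H(T)$ be the set of convex $\tau$-lsc functions $h\ge\pi$ with $h=\pi$ on $\operatorname{gph}T$. By an *enlargement* of $T$ we mean a mapping
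$$L^h(\epsilon,x):=\{x^*:h(x,x^*)\le\langle x,x^*\rangle+\epsilon\},\qquad h\in\mathcal H(T).$$
An enlargement $E$ is *additive* if $\langle x-y,x^*-y^*\rangle\ge-\epsilon-\eta$ whenever $x^*\in E(\epsilon,x)$ and $y^*\in E(\eta,y)$. It is *max-add* if it is maximal for inclusion among the additive ones.

When $X$ is reflexive, our enlargements are all the closed members of Svaiter's family $\mathbb E(T)$; see [9, 20]. They include the enlargements $\breve T_h=L^{\mathcal Ah}$ of [7].

The smallest element of $\mathcal H(T)$ is the Fitzpatrick function [11]
$$\mathcal F_T(z):=\sup_{w\in\operatorname{gph}T}\{[z,w]-\pi(w)\},$$
and the largest is $\sigma_T:=\mathcal J\mathcal F_T$. Thus every enlargement lies between $T^{\rm SE}:=L^{\sigma_T}$ and $T^{\rm BE}=L^{\mathcal F_T}$. We use three known facts, valid in every Banach space.

**(F1)** $L^h$ is max-add if and only if $h=\mathcal Jh$. See [21, Theorem 2.4 and Section 3], and [7, Proposition 3.2] for the reflexive case.

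**(F2)** $T$ is locally bounded on $U$ [18]. It follows from the definition that $T^{\rm BE}(\epsilon,\cdot)$ is too.

**(F3)** For every maximally monotone operator, the interior of its domain equals the interior of the projection onto $X$ of the domain of its Fitzpatrick function [19, Theorem 27.1]. In particular, $U$ is convex and $\operatorname{dom}\mathcal F_T\subset\overline U\times X^*$.

### 2.2 Autoconjugate representations and skew functions

The following description of monotone operators goes back to Krauss [15].

**Definition 2.2.** A function $K:U\times U\to\mathbb R$ is *skew* if it is convex in the second variable and $K(x,y)=-K(y,x)$. For $x\in U$ and $\epsilon\geq0$, put
$$E_K(\epsilon,x):=\{x^*:\langle y-x,x^*\rangle\le K(x,y)+\epsilon\ \text{ for all }y\in U\}.$$

The operator $E_K(0,\cdot)$ is monotone. For two skew functions we have
$$E_{K'}(\epsilon,x)\subset E_K(\epsilon+\|K-K'\|_\infty,x).\tag{2}$$

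**Lemma 2.1.** *Let $h=\mathcal Jh\in\mathcal H(T)$. Then*
$$K_h(x,y):=\sup_{x^*}\{\langle y,x^*\rangle-h(x,x^*)\}$$
*is a locally bounded skew function, and $E_{K_h}(\epsilon,x)=L^h(\epsilon,x)$ for $x\in U$.*

*Proof.* Fix $x\in U$ and put $\psi(y):=\inf_{y^*}\{h(y,y^*)-\langle x,y^*\rangle\}$ for $y\in X$. This function is convex, and $\psi^*=\mathcal Jh(x,\cdot)=h(x,\cdot)$. For $x^*\in T(x)$ and $y^*\in T(y)$, we therefore have
$$\langle y-x,x^*\rangle\le\psi(y)\le\langle y-x,y^*\rangle,$$
and the first inequality holds for all $y\in X$. By (F2), $\psi$ is finite and continuous on $U$. Hence, for $y\in U$,
$$K_h(x,y)=\psi^{**}(y)=\psi(y)=-K_h(y,x).$$
So $K_h$ is skew, and it is locally bounded by the inequalities above.

By (F3), $\operatorname{dom}\psi\subset\overline U$. Moving along segments towards $x$, we see that the supremum defining $\psi^*$ can be restricted to $U$. This gives
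$$h(x,x^*)-\langle x,x^*\rangle=\sup_{y\in U}\{\langle y-x,x^*\rangle-K_h(x,y)\}.\qquad\square$$

## 3 Selections of max-add enlargements

In this section $X$ is separable and $h=\mathcal Jh\in\mathcal H(T)$ is fixed. Let $\mathcal K$ be the set of skew functions $K$ with $\|K-K_h\|_\infty<1$, with the uniform distance. It is an open subset of a complete metric space, and hence a Baire space. Each $K\in\mathcal K$ is locally bounded, so it is continuous in each variable. We will show that $E_K(0,\cdot)$ is single-valued and continuous for generic $K\in\mathcal K$.

Call $(x_0,R,\Lambda)$, with $R,\Lambda>0$, *admissible* if $D:=B(x_0,R)\subset U$ and every $K\in\mathcal K$ is $\Lambda$-Lipschitz in each variable on $D\times D$. The members of $\mathcal K$ are locally uniformly bounded, so by convexity each $x_0\in U$ belongs to an admissible triple. Below, $C$ denotes constants depending only on $R$ and $\Lambda$.

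**Lemma 3.1.** *Let $(x_0,R,\Lambda)$ be admissible, $K\in\mathcal K$, $x,x'\in B(x_0,R/2)$ and $0\le\epsilon\le R$.*

*(i) If $\langle y-x,x^*\rangle\le K(x,y)+\epsilon$ for all $y\in D$, then*
$$\|x^*\|\le\Lambda+2\epsilon/R\quad\text{and}\quad x^*\in E_K(\epsilon,x)+(2\epsilon/R)B^*.$$

*(ii) If $\|x-x'\|\le\theta$, then $E_K(\epsilon,x')\subset E_K(\epsilon+C\theta,x)+C(\epsilon+\theta)B^*$.*

*Proof.* (i) This part holds for every $\epsilon\geq 0$. The norm bound follows by taking $\|y-x\|=R/2$. The convex function $f(y):=K(x,y)-\langle y-x,x^*\rangle$ vanishes at $x$, and $f(y)\geq-\epsilon$ when $\|y-x\|\le R/2$. By convexity,
$$f(y)\ge-\epsilon-(2\epsilon/R)\|y-x\|\qquad(y\in U).$$
The sandwich theorem gives $v^*$ with $\|v^*\|\le2\epsilon/R$ and $f(y)\ge-\epsilon+\langle y-x,v^*\rangle$ on $U$. Thus $x^*+v^*\in E_K(\epsilon,x)$.

(ii) If $x^*\in E_K(\epsilon,x')$, then $\|x^*\|\le\Lambda+2$ by (i). Hence $\langle y-x,x^*\rangle\le K(x,y)+\epsilon+(2\Lambda+2)\theta$ on $D$. Apply (i) again. $\square$

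### 3.1 A variational principle on the simplex

For a bounded subset $A$ of a Banach space, let $\chi(A)$ be the infimum of those $t$ for which finitely many balls of radius $t$ cover $A$. Let $\Delta$ be the set of probability vectors in $\ell_1$, with vertices $\mathbf 1_j$. Define
$$\Gamma(p',p):=\sum_{i,j}p_i'p_j\operatorname{sgn}(i-j)\qquad(p,p'\in\ell_1).$$
Up to sign, this is the antisymmetric form of Gossez's operator [14]. It penalizes mass placed at late indices, and this produces compactness.

**Lemma 3.2.** *Let $\Phi:\Delta\to\mathbb R$ be bounded, concave and continuous, and let $\epsilon>0$. For $\eta\ge0$, put*
$$P_\eta(\Phi):=\{p\in\Delta:\Phi(p')\le\Phi(p)+\epsilon\Gamma(p',p)+\eta\ \text{ for all }p'\in\Delta\}.$$
*Then $P_0(\Phi)\ne\emptyset$ and $\chi(P_\eta(\Phi))\le\sqrt{\eta/\epsilon}$.*

*Proof.* Consider a sequence $(p^n)$ in $\Delta$ such that
$$\Phi(p^n)\le\Phi(p^k)+\epsilon\Gamma(p^n,p^k)+\eta\qquad(n<k).\tag{3}$$
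Pass to a subsequence along which $\Phi(p^n)$ converges and $p^n\to p$ coordinatewise. Let $m:=1-\sum_jp_j$ be the lost mass. As $j\to\infty$, we have $\Gamma(p^n,\mathbf 1_j)\to-1$ and $\Gamma(\mathbf 1_j,p)\to1-m$. Therefore
$$\lim_n\lim_k\Gamma(p^n,p^k)=\lim_n\Gamma(p^n,p)-m=\Gamma(p,p)+m(1-m)-m=-m^2 .$$
Taking these limits in (3) gives
$$\epsilon m^2\le\eta.\tag{4}$$

Let $\Delta_n:=\operatorname{conv}\{\mathbf 1_1,\dots,\mathbf 1_n\}$. The function $\Phi(p')-\Phi(p)-\epsilon\Gamma(p',p)$ is continuous, concave-convex and antisymmetric. By the minimax theorem, some $p=p^n\in\Delta_n$ makes it nonpositive for all $p'\in\Delta_n$. This sequence satisfies (3) with $\eta=0$. By (4), a subsequence converges coordinatewise without loss of mass, and hence in norm. Since $\bigcup_n\Delta_n$ is dense in $\Delta$, the limit belongs to $P_0(\Phi)$.

Now let $t>\sqrt{\eta/\epsilon}$. There is an $N$ such that $\sum_{j>N}p_j\le t$ for all $p\in P_\eta(\Phi)$. Otherwise, we could choose a sequence in $P_\eta(\Phi)$ with lost mass at least $t$, contrary to (4). So $P_\eta(\Phi)$ lies within distance $t$ of a compact set. $\square$

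### 3.2 Halving the oscillation

For $e\in X$ with $\|e\|\le1$, and nonempty bounded $A\subset X^*$, put
$$\mu_e(A):=\chi(A)+\operatorname{diam}\{\langle e,x^*\rangle:x^*\in A\}.$$
This quantity is increasing, positively homogeneous and subadditive for sums of sets, and $\mu_e(B^*)\le3$. It does not change when $A$ is replaced by its weak$^*$ closed convex hull. Indeed, if $A\subset N+tB^*$ with $N$ finite, then that hull lies in $\operatorname{conv}N+tB^*$.

Given an admissible triple, such an $e$, and $0<r\le\min\{1,R/4\}$, define
$$\kappa(K):=\inf_{\epsilon>0}\ \sup_{x\in B(x_0,r)}\mu_e(E_K(\epsilon,x)).\tag{5}$$
By Lemma 3.1(i), $\kappa\le3\Lambda$. By (2), $\kappa$ is upper semicontinuous on $\mathcal K$.

**Proposition 3.1.** *There is a constant $C_0=C_0(R,\Lambda)>0$ such that every neighbourhood of every $K\in\mathcal K$ contains some $K'$ with*
$$\kappa(K')\le\tfrac12\kappa(K)+C_0r^{1/3}.$$

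*Proof.* Let $0<\epsilon<\min\{R/4,r^{1/3}\}$, and put
$$\theta:=r^{2/3}\epsilon,\qquad\delta:=8r\epsilon/R,\qquad M:=\Lambda+1.$$
Note that $\theta\le\min\{r,\epsilon\}$. For all small $\epsilon$, we construct $K'$ with $\|K'-K\|_\infty\le2\epsilon$.

*Step 1: an almost monotone selection on $B(x_0,2r)$.* Choose a dense sequence $(x_j,y_j)$ in $D\times D$, and subgradients $x_j^*$ of $K(x_j,\cdot)$ at $y_j$. Then $\|x_j^*\|\le\Lambda$, and
$$\alpha_j(y):=K(x_j,y_j)+\langle y-y_j,x_j^*\rangle\le K(x_j,y)\qquad(y\in U).$$
For $p\in\Delta$, write $x_p:=\sum p_jx_j\in D$, $x_p^*:=\sum p_jx_j^*$ and $\alpha_p:=\sum p_j\alpha_j$. Using a supergradient of $K(\cdot,y)$ at $x_p$, we obtain
$$\alpha_p(y)\le K(x_p,y)\qquad(y\in U).\tag{6}$$
Let $c(p):=\Lambda^{-2}\langle e,x_p^*\rangle^2\in[0,1]$. For $x\in B(x_0,2r)$, apply Lemma 3.2 to
$$\Phi_x(p):=\alpha_p(x)-M\|x_p-x\|-\epsilon c(p),$$
and choose $p=p(x)\in P_0(\Phi_x)$. By (6) and $K(x_p,x)\le\Lambda\|x_p-x\|$, we have $\Phi_x(p)\le0$.

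The point $p$ maximizes $\Phi_x-\epsilon\Gamma(\cdot,p)$ on $\Delta$. Write the norm term as a minimum over the weak$^*$ compact ball $MB^*$. The minimax theorem then gives $y^*=y^*(x)\in MB^*$ such that
$$\alpha_{p'}(x)+\langle x_{p'}-x,y^*\rangle-\epsilon c(p')-\epsilon\Gamma(p',p)\le\Phi_x(p)\qquad(p'\in\Delta).\tag{7}$$
Take $p'=\mathbf 1_j$, and let $(x_j,y_j)$ tend to $(y,x)$. This gives
$$\langle y-x,y^*\rangle-K(x,y)\le\Phi_x(p)+2\epsilon\le2\epsilon\qquad(y\in D).\tag{8}$$
By Lemma 3.1(i), $\|y^*\|\le\Lambda+4\epsilon/R<M$, and there is
$$\hat y^*(x)\in E_K(2\epsilon,x)\quad\text{with}\quad\|\hat y^*(x)-y^*(x)\|\le4\epsilon/R .$$
Taking $p'=p$ in (7) gives $\langle x_p-x,y^*\rangle\le-M\|x_p-x\|$. Hence $x_p=x$. Taking $y=x$ in (8) gives $\alpha_p(x)\ge\Phi_x(p)\ge-2\epsilon$. Together with (6), this shows that $x_p^*\in E_K(2\epsilon,x)$.

Now write (7) at $x$ with $p'=p(x')$, and at $x'$ with $p'=p(x)$, and add. The terms containing $c$ and $\Gamma$ cancel, leaving
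$$\langle x-x',\,x^*_{p(x)}+y^*(x)-x^*_{p(x')}-y^*(x')\rangle\ge0 .$$
Define $a(x):=\frac12\big(x^*_{p(x)}+\hat y^*(x)\big)$. This map is uniformly within $2\epsilon/R$ of a monotone map. Thus, for $x,x'\in B(x_0,2r)$,
$$a(x)\in E_K(2\epsilon,x),\qquad\langle x-x',a(x)-a(x')\rangle\ge-2\delta.\tag{9}$$

*Step 2: the oscillation of $a$.* Fix $x\in B(x_0,r)$, and let $V$ be the closed ball of radius $\theta$ about $x$. For $x'\in V$ we have $|\Phi_{x'}-\Phi_x|\le(\Lambda+M)\theta$. So $p(x')\in P_\eta(\Phi_x)$, where $\eta:=2(\Lambda+M)\theta$. By Lemma 3.2,
$$\chi\big(\{x^*_{p(x')}:x'\in V\}\big)\le\Lambda\sqrt{\eta/\epsilon}.$$
Given $p,p'\in P_\eta(\Phi_x)$, test both defining inequalities with $\bar p:=(p+p')/2$ and add. Since $\Gamma(\bar p,\bar p)=0$, we get
$$\frac{\epsilon}{2\Lambda^2}\langle e,x_p^*-x_{p'}^*\rangle^2\le2\Phi_x(\bar p)-\Phi_x(p)-\Phi_x(p')\le2\eta .$$
As $\eta/\epsilon\le Cr^{2/3}$, these two estimates give $\mu_e(\{x^*_{p(x')}:x'\in V\})\le Cr^{1/3}$.

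By Lemma 3.1(ii), $\hat y^*(V)\subset E_K(C\epsilon,x)+C\epsilon B^*$. By (5), for all small $\epsilon$ it follows that $\mu_e(\hat y^*(V))\le\kappa(K)+r^{1/3}$, uniformly in $x\in B(x_0,r)$. Consequently,
$$\mu_e(a(V))\le\tfrac12\kappa(K)+Cr^{1/3}.\tag{10}$$

*Step 3: gluing.* On $U\times U$, define
$$G_0(x,y):=\begin{cases}\max\{K(x,y)-2\epsilon,\ \langle y-x,a(x)\rangle-\delta\},&x\in B(x_0,2r),\\ K(x,y)-2\epsilon,&\text{otherwise.}\end{cases}$$
This function is convex in $y$. By (9) and the antisymmetry of $K$, it satisfies $G_0(x,y)+G_0(y,x)\le0$.

Let $G(x,y)$ be the supremum of $\sum_i\lambda_iG_0(u_i,y)$ over all finite convex combinations $x=\sum_i\lambda_iu_i$ of points of $U$. If also $y=\sum_k\nu_kv_k$ is such a combination, then
$$\sum_i\lambda_iG_0(u_i,y)+\sum_k\nu_kG_0(v_k,x)\le\sum_{i,k}\lambda_i\nu_k\big(G_0(u_i,v_k)+G_0(v_k,u_i)\big)\le0 .$$
So $G$ is finite and $G(x,y)+G(y,x)\le0$. Moreover, $G$ is concave in $x$ and convex in $y$. Therefore
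$$K'(x,y):=\tfrac12\big(G(x,y)-G(y,x)\big)$$
is skew, and $K'\ge G\ge G_0\ge K-2\epsilon$. By antisymmetry, $\|K'-K\|_\infty\le2\epsilon$. In particular, $K'\in\mathcal K$ for small $\epsilon$.

Let $x$ and $V$ be as in Step 2, and let $x^*\in E_{K'}(\delta,x)$. For $\|v\|=\theta$,
$$\langle v,x^*\rangle\le-K'(x+v,x)+\delta\le\langle v,a(x+v)\rangle+2\delta .$$
By separation, $x^*$ lies within distance $2\delta/\theta=16r^{1/3}/R$ of the weak$^*$ closed convex hull of $a(V)$. The conclusion follows from (10). $\square$

**Remark 3.1.** The passage from $G$ to $K'$ is the saddle function form of the averaging of Penot and Zălinescu [17]. The error $r^{1/3}$ is the price of remaining close to $K$ on all of $U\times U$. It is essential that $C_0$ does not depend on the neighbourhood of $K$.

### 3.3 The selection theorem

**Theorem 3.1.** *Let $X$ be a separable Banach space, and let $T$ be maximally monotone with $U=\operatorname{int}\operatorname{dom}T\ne\emptyset$. For every max-add enlargement $E$ of $T$ and every $\epsilon>0$, there is a norm-to-norm continuous monotone map $S:U\to X^*$ such that*
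$$S(x)\in E(\epsilon,x)\qquad\text{for all }x\in U.$$
*In particular, $T^{\rm BE}(\epsilon,\cdot)$ has such a selection.*

*Proof.* By (F1), $E=L^h$ with $h=\mathcal Jh$. For each choice of $(x_0,R,\Lambda,r,e)$ as in (5), consider
$$\{K\in\mathcal K:\kappa(K)<3C_0r^{1/3}\}.$$
This set is open because $\kappa$ is upper semicontinuous. It is dense, as one sees by applying Proposition 3.1 finitely many times.

Restrict $x_0$ to a countable dense subset of $U$, the vector $e$ to a countable dense subset of the unit ball, and $R,\Lambda,r$ to the rationals. By Baire's theorem, some $K$ with $\|K-K_h\|_\infty<\epsilon$ belongs to all the resulting sets.

Fix $x\in U$, and choose rational $R,\Lambda$ such that $(x,2R,\Lambda)$ is admissible. Then $(x_0,R,\Lambda)$ is admissible whenever $\|x_0-x\|<R$. Taking $x_0\in B(x,r)$ and letting $r\to0$, we obtain
$$\inf_{\eta>0}\mu_e(E_K(\eta,x))=0\tag{11}$$
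for each of the chosen vectors $e$. The set $E_K(0,x)$ is the subdifferential of the continuous convex function $K(x,\cdot)$ at $x$, so it is nonempty. By (11), it consists of a single point $S(x)$.

Suppose that $x_n^*\in E_K(\eta_n,x)$ with $\eta_n\to0$. By (11), the sequence is relatively norm compact. Its cluster points belong to $E_K(0,x)$, so $x_n^*\to S(x)$. For $x'$ near $x$, Lemma 3.1(ii) gives
$$S(x')\in E_K(C\|x'-x\|,x)+C\|x'-x\|B^*.$$
Hence $S$ is continuous at $x$.

The map $S=E_K(0,\cdot)$ is monotone, and $S(x)\in L^h(\epsilon,x)$ by (2) and Lemma 2.1. The last assertion follows because max-add enlargements always exist [21]. $\square$

**Remark 3.2.** If $\operatorname{dom}T=X$, then $S$ is maximally monotone, being continuous, monotone and everywhere defined.

**Remark 3.3.** Even when $T$ is a subdifferential, $S$ cannot always be a gradient. Suppose that $g$ is a $C^1$ function with $g'(x)\in\partial_\epsilon\|\cdot\|(x)$ for all $x$. Then $\|g'(x)\|\le1$ and $\langle x,g'(x)\rangle\ge\|x\|-\epsilon$, so $g(x)\to+\infty$ as $\|x\|\to\infty$. As in [3, Corollary 1.3], this yields a $C^1$ bump function, which forces the dual of the separable space $X$ to be separable. Thus, in $\ell_1$ or $C[0,1]$, no continuous selection of this $\epsilon$-subdifferential is a gradient, although Theorem 3.1 provides a monotone one.

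## 4 Selections of arbitrary enlargements

We now look for selections of $T^{\rm SE}$, which are selections of every enlargement. In [7], the map $\mathcal A$ is iterated on representations of $T$, and the represented operator never changes. We start instead from a perturbation of $\sigma_T$. The iteration then produces a new operator, which inherits regularity from the perturbation. As in Asplund's averaging of norms [1], this happens because the error decays like $4^{-m}$, while the initial function retains the weight $2^{-m}$.

**Proposition 4.1.** *Let $\epsilon>0$, and let $g$ be convex and $\tau$-lsc, with $\sigma_T\le g\le\sigma_T+\epsilon$. Define $S$ by*
$$\operatorname{gph}S:=\{z:\mathcal A^mg(z)\le\pi(z)+2\cdot4^{-m}\epsilon\ \text{ for all }m\ge0\}.$$

*(i) $S$ is monotone, and $\emptyset\ne S(x)\subset T^{\rm SE}(2\epsilon,x)$ for every $x\in U$.*

*(ii) If $x^*,y^*\in S(x)$, then $g$ is affine on the segment joining $(x,x^*)$ and $(x,y^*)$.*

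*(iii) If a sequence $(z_n)$ in $\operatorname{gph}S$ is $\tau$-convergent to $z$, then $z\in\operatorname{gph}S$ and $g(z_n)\to g(z)$.*

*Proof.* Write $g_m:=\mathcal A^mg$ and $\epsilon_m:=4^{-m}\epsilon$. The map $\mathcal J$ preserves the order interval $[\mathcal F_T-\epsilon,\sigma_T+\epsilon]$. So all the functions $g_m$ and $\mathcal Jg_m$ lie in this interval. They are proper, convex and $\tau$-lsc, and $g_m\ge\pi$.

We prove by induction on $m$ that
$$\text{for every }x\in U\text{ there is }x^*\text{ with }g_m(x,x^*)\le\langle x,x^*\rangle+\epsilon_m.\tag{12}$$
For $m=0$, take $x^*\in T(x)$. Assume (12) for some $m$. Inserting $(x,x^*)$ in the supremum defining $\mathcal Jg_m(x,y^*)$ gives
$$\mathcal Jg_m\ge\pi-\epsilon_m\tag{13}$$
on $U\times X^*$. By (F3), $\operatorname{dom}\mathcal Jg_m\subset\overline U\times X^*$. Convexity along segments ending at a point of $\operatorname{gph}T$ over $U$ extends (13) to all of $Z$. Put
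$$k(z):=\inf\{\tfrac12g_m(z_1)+\tfrac12\mathcal Jg_m(z_2):z_1+z_2=2z\}.$$
Then $k$ is convex, $k\le g_{m+1}$ and $\mathcal Jk=g_{m+1}$. By (13) and the Fenchel–Young inequality,
$$4\pi(z)=\pi(z_1)+\pi(z_2)+[z_1,z_2]\le2g_m(z_1)+2\mathcal Jg_m(z_2)+\epsilon_m.$$
Hence $k\ge\pi-\epsilon_{m+1}$.

Fix $x\in U$. The convex function $y\mapsto\inf_{y^*}\{k(y,y^*)-\langle x,y^*\rangle\}$ is at least $-\epsilon_{m+1}$ at $x$. It is bounded above near $x$ by (F2), since $k\le\pi+\epsilon$ on $\operatorname{gph}T$. So it has a subgradient $x^*$ at $x$, and
$$k(y,y^*)-\langle x,y^*\rangle\ge-\epsilon_{m+1}+\langle y-x,x^*\rangle\qquad\text{for all }(y,y^*).$$
This says that $g_{m+1}(x,x^*)=\mathcal Jk(x,x^*)\le\langle x,x^*\rangle+\epsilon_{m+1}$, which completes the induction.

(i) By (13), $g_m-\pi\le2(g_{m+1}-\pi)+\epsilon_m$. For $x\in U$, the weak$^*$ closed sets
$$\{x^*:g_m(x,x^*)\le\langle x,x^*\rangle+2\epsilon_m\}$$
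therefore decrease with $m$. They are nonempty by (12), and they lie in the bounded set $T^{\rm SE}(2\epsilon,x)$. So their intersection $S(x)$ is nonempty.

For $z,w\in\operatorname{gph}S$, the inequality $g_m\ge\pi$ gives
$$0\le\tfrac12g_m(z)+\tfrac12g_m(w)-g_m\big(\tfrac{z+w}2\big)\le\tfrac14\pi(z-w)+2\epsilon_m.\tag{14}$$
Letting $m\to\infty$ proves monotonicity.

(ii) We have $g_m=2^{-m}g+\rho_m$, where $\rho_m:=\sum_{j<m}2^{j-m}\mathcal Jg_j$ is convex and $\tau$-lsc. If $z$ and $w$ have the same first component, then $\pi(z-w)=0$, and (14) gives
$$\tfrac12g(z)+\tfrac12g(w)-g\big(\tfrac{z+w}2\big)\le2^{m+1}\epsilon_m\to0 .$$

(iii) The sequence is bounded, so $\pi(z_n)\to\pi(z)$. By lower semicontinuity, $z\in\operatorname{gph}S$, and
$$2^{-m}\limsup_ng(z_n)\le\pi(z)+2\epsilon_m-\rho_m(z)\le2^{-m}g(z)+2\epsilon_m .$$
Multiply by $2^m$ and let $m\to\infty$. Since $g$ is $\tau$-lsc, the claim follows. $\square$

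It remains to choose $g$. Our choice follows the pattern of the classical Kadec renorming; see [10].

**Theorem 4.1.** *Let $X$ be a separable Banach space, let $T$ be maximally monotone with $U=\operatorname{int}\operatorname{dom}T\ne\emptyset$, and let $\epsilon>0$. There is a norm-to-weak$^*$ continuous monotone map $S:U\to X^*$ such that*
$$S(x)\in L^h(\epsilon,x)\qquad\text{for all }x\in U\text{ and all }h\in\mathcal H(T).$$
*If $X^*$ is separable, then $S$ can be chosen norm-to-norm continuous.*

*Proof.* Choose a ball $B(x_0,R)\subset U$ on which $T$ is bounded by some $M$. Let $W$ be the part of $\operatorname{gph}T$ over this ball, and put $s(z):=\sup_{w\in W}[z,w]$. This function is sublinear, Lipschitz and $\tau$-lsc, and $s\le\sigma_T+\sup_W\pi$. Choose $w_j=(y_j,y_j^*)\in W$ with $(y_j)$ dense in the ball. Enumerate as $(\varphi_i)_{i\ge1}$ the following functions:

- all $[\cdot,w_j]+q$ with $q\in\mathbb Q$;
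- if $X^*$ is separable, also all $s(\cdot-a)+q$, with $q\in\mathbb Q$ and $a$ in a countable norm dense subset of $Z$.

For each $i$ there is $c_i\ge0$ with $\varphi_i\le\sigma_T+c_i$. Put $\psi_0:=\sigma_T$ and $\psi_i:=\max\{\sigma_T,\varphi_i\}$. Choose positive weights with $\sum_{i\ge0}\lambda_i=1$ and $\sum_{i\ge1}\lambda_ic_i\le\epsilon/2$, and let
$$g:=\sum_{i\ge0}\lambda_i\psi_i .$$
The functions $\psi_i$ have a common $\tau$-continuous affine minorant. So $g$ is convex and $\tau$-lsc, as is the sum obtained by omitting any one term. Moreover, $\sigma_T\le g\le\sigma_T+\epsilon/2$. Let $S$ be given by Proposition 4.1, with $\epsilon/2$ in place of $\epsilon$. It is monotone, and $\emptyset\ne S(x)\subset T^{\rm SE}(\epsilon,x)$ on $U$.

Let $z=(x,x^*)$ and $w=(x,y^*)$ belong to $\operatorname{gph}S$. By Proposition 4.1(ii), every $\psi_i$ is affine on the segment joining them. In particular, $\sigma_T$ and all the functions $\max\{\sigma_T,[\cdot,w_j]+q\}$ are affine there. This forces $[\cdot,w_j]-\sigma_T$ to be constant on the segment; otherwise a suitable rational $q$ would produce a corner. Hence
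$$\langle y_j,x^*-y^*\rangle=\sigma_T(z)-\sigma_T(w)\qquad\text{for all }j.$$
By density, $x^*=y^*$. So $S$ is single-valued. It is locally bounded on $U$, and Proposition 4.1(iii) then shows that it is norm-to-weak$^*$ continuous.

Now suppose that $X^*$ is separable. Let $x_n\to x$ in $U$, and put $z_n:=(x_n,Sx_n)$ and $z:=(x,Sx)$. By Proposition 4.1(iii), $g(z_n)\to g(z)$. Lower semicontinuity of the remaining sum gives $\limsup_n\psi_i(z_n)\le\psi_i(z)$ for each $i$. Given $a$ in the dense set, choose $q$ with $s(z-a)+q\ge\sigma_T(z)$. We obtain
$$\limsup_ns(z_n-a)\le s(z-a).$$
Letting $a\to z$ gives $\limsup_ns(z_n-z)\le0$. On the other hand,
$$s(z_n-z)\ge R\|Sx_n-Sx\|+\langle x_0,Sx_n-Sx\rangle-M\|x_n-x\|.$$
The last two terms tend to zero, so $Sx_n\to Sx$ in norm. $\square$

**Remark 4.1.** In a separable reflexive space, Theorem 4.1 gives one continuous monotone selection for all closed members of $\mathbb E(T)$ at once. When $X$ is separable and $X^*$ is not, we do not know whether $T^{\rm SE}(\epsilon,\cdot)$ always has a norm continuous monotone selection.

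## 5 The case of a Hilbert space

We now identify $X^*$ with $X$. In finite dimensions, a selection is obtained by smoothing the resolvent.

**Theorem 5.1.** *Let $T$ be maximally monotone on $\mathbb R^n$, with $U=\operatorname{int}\operatorname{dom}T\ne\emptyset$. For every $\epsilon>0$, the mapping $T^{\rm SE}(\epsilon,\cdot)$ has a real-analytic monotone selection on $U$.*

*Proof.* Let $J:=(\mathrm{Id}+T)^{-1}$, and let $\xi$ be a centred Gaussian vector with covariance $(4\epsilon/n)\mathrm{Id}$. Write $\mathsf E$ for expectation. The map $\tilde J(u):=\mathsf EJ(u+\xi)$ is real-analytic, and it is firmly nonexpansive by Jensen's inequality. By Minty's theorem, it is the resolvent of a maximally monotone operator $\tilde T$.

Put $z(u):=(Ju,u-Ju)\in\operatorname{gph}T$. The graph of $\tilde T$ consists of the points $\tilde z(u):=\mathsf Ez(u+\xi)$. The two components of $z(u+\xi)-\tilde z(u)$ add up to $\xi$, so their inner product is at most $\|\xi\|^2/4$. By Jensen's inequality,
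$$\sigma_T(\tilde z(u))\le\mathsf E\pi(z(u+\xi))=\pi(\tilde z(u))+\mathsf E\pi\big(z(u+\xi)-\tilde z(u)\big)\le\pi(\tilde z(u))+\epsilon .$$
Thus $\tilde T(x)\subset T^{\rm SE}(\epsilon,x)\subset T^{\rm BE}(\epsilon,x)$ for all $x$. In particular, $\mathcal F_{\tilde T}\le\pi+\epsilon$ on $\operatorname{gph}T$. Applying (F3) to $\tilde T$ gives $U\subset\operatorname{dom}\tilde T$.

Suppose that $D\tilde J(u)v=0$. Almost everywhere, $\|DJ\,v\|^2\le\langle v,DJ\,v\rangle$. Hence
$$\mathsf E\|DJ(u+\xi)v\|^2\le\langle v,D\tilde J(u)v\rangle=0 .$$
So $J$ is constant along every line parallel to $v$, and $T(x)+\mathbb Rv=T(x)$ for all $x$. By (F2), $v=0$. Therefore $\tilde J$ is a local analytic diffeomorphism. Its nonempty fibres $x+\tilde T(x)$ are convex and discrete, so they are singletons. It follows that $\tilde T=\tilde J^{-1}-\mathrm{Id}$ is single-valued and real-analytic on $U$. $\square$

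A single example shows that separability cannot be dropped from Theorems 3.1 and 4.1, and that their conclusions cannot be improved to local uniform continuity or to Fréchet differentiability.

**Theorem 5.2.** *On every infinite-dimensional Hilbert space $X$ there is a maximally monotone operator $T$, with $\operatorname{dom}T=X$, such that the following hold for every $\epsilon>0$ and every selection $S:X\to X$ of $T^{\rm BE}(\epsilon,\cdot)$.*

*(i) $S$ is nowhere Fréchet differentiable.*

*(ii) If $S$ is monotone, it is not uniformly continuous on any ball.*

*(iii) If $S$ is monotone and $X$ is nonseparable, then $S$ fails to be norm-to-weak continuous at a dense set of points.*

*Proof.* For $(a,b)\in\mathbb R^2$, put $t:=\max\{|b|,-a\}$ and $d:=a+t\ge0$. Note that $d|b|=dt$. Define
$$T_0(a,b):=\{(-t,\beta):|\beta|\le d,\ \beta b=dt\},$$
which is a nonempty set. For two points of its graph,
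$$(b-b')(\beta-\beta')\ge dt+d't'-d't-dt'=(d-d')(t-t').$$
Therefore
$$-(a-a')(t-t')+(b-b')(\beta-\beta')\ge(t-t')^2,$$
and $T_0$ is monotone. Write $X=\ell_2(I)\times\ell_2(I)$, with $I$ infinite, and let $(e_i)$ and $(f_i)$ be the bases of the two factors. Since $t,d\le|a|+|b|$, applying $T_0$ to each pair of coordinates defines a monotone operator with domain $X$. Let $T$ be a maximally monotone extension.

Write $S(x)=(-u(x),v(x))$, and let $x=(a,b)$. For large $\lambda>0$, there is $y^*\in T(x+\lambda e_i)$ with $\langle e_i,y^*\rangle=-|b_i|$. The definition of $T^{\rm BE}$ gives $\lambda(u_i(x)-|b_i|)\ge-\epsilon$. Letting $\lambda\to\infty$, we get $u_i(x)\ge|b_i|$. Consequently, for all $x\in X$, $i\in I$ and $s>0$,
$$u_i(x+sf_i)+u_i(x-sf_i)\ge2s.\tag{15}$$
Also, $\inf_iu_i(x)=0$, because $u(x)\in\ell_2(I)$.

(i) By (15), for every $s>0$,
$$\sup_i\|S(x+sf_i)+S(x-sf_i)-2S(x)\|\ge2s .$$
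This excludes Fréchet differentiability at $x$.

(ii) Fix $x$ and $r>0$, and put $y^\pm:=x+re_i\pm sf_i$. Monotonicity between $x$ and $y^\pm$ gives
$$\pm s\big(v_i(y^\pm)-v_i(x)\big)\ge r\big(u_i(y^\pm)-u_i(x)\big).$$
Add these two inequalities, and use (15) at $x+re_i$. The result is
$$v_i(y^+)-v_i(y^-)\ge2r\big(1-u_i(x)/s\big).\tag{16}$$
For each $s\in(0,r)$, choose $i$ with $u_i(x)\le s/2$. Then $y^\pm\in B(x,2r)$ and $\|y^+-y^-\|=2s$, while $\|Sy^+-Sy^-\|\ge r$.

(iii) If $I$ is uncountable, choose $i$ with $u_i(x)=0$. By (16), the function $s\mapsto\langle f_i,S(x+re_i+sf_i)\rangle$ is discontinuous at $0$. Since $x$ and $r>0$ are arbitrary, the points $x+re_i$ obtained in this way are dense. $\square$

Combining Theorems 4.1, 5.1 and 5.2 gives the characterization announced in the introduction.

**Corollary 5.1.** *Let $X$ be a Hilbert space. Consider all maximally monotone operators $T$ on $X$ with $U=\operatorname{int}\operatorname{dom}T\ne\emptyset$, all their enlargements $E$, and all $\epsilon>0$.*

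*(i) Every $E(\epsilon,\cdot)$ has a continuous monotone selection on $U$ if and only if $X$ is separable.*

*(ii) Every $E(\epsilon,\cdot)$ has a locally Lipschitz monotone selection on $U$ if and only if $X$ is finite-dimensional. In that case, the selection can be taken real-analytic.*
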